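# How Far Can Local Referral Go? Sharp Limits of Affine Routing Potentials for Gaussian Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In local expert referral (Ma, Wang and Zhang, 2026), each of $m$ clients holds one affine routing potential, and a query climbs these potentials along a communication graph. The existing guarantee assumes that the climb has no spurious stopping point. We study the same rule without that assumption, for Gaussian clients with identity covariance and means at mutual distance $\sqrt2\,\sigma$.

On any graph of maximum degree $D$, the exact density-ratio potentials bring a query from a random entry to its source with probability at most $(3D+1)/m$, for every $\sigma$ and every hop budget $L$. Optimized over affine potentials and over such graphs, this probability is
$$\min\Big\{1,\ \frac{\sigma^2DL}{2m\log D}\Big\}+o(1),$$
provided that the displayed ratio stays bounded, $\log m\le D\le m$, $\sigma^2\gg\log m$ and $L\gg\log m/\log D$. For each fixed connected graph and unlimited budget, a rooted vertex congestion determines two further quantities up to absolute constants: the separation needed for failure probability $\delta\le m^{-3}$, and the tolerable disagreement between clients' encoders. Our constructions route locally, but their potentials are computed from all client means.

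## 1 Introduction

In decentralized federated learning, clients communicate only with their neighbors, and the client best suited to a query may be far from the one that receives it. Ma, Wang and Zhang (2026) address this with EdgeDRM. Each client holds an affine potential that estimates its log density ratio, and a query moves to the best neighbor for as long as the potential increases. They prove that this reaches the best-matched client, given enough data and budget, if every other client has a sufficiently better neighbor.

Density ratios need not have this property. A cardiac case is equally unfamiliar to a skin clinic and an eye clinic, so comparing the two does not reveal which is closer to a cardiologist. To guide the query, a potential must also respond to the clients that lie behind its owner. But an affine score that responds to many clients collects noise from all of them. This leads to our question: *how well separated must clients be for some choice of affine potentials to make local referral succeed?*

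Existing work leaves this open. Results on navigable graphs use true distances and noiseless queries (Diwan et al., 2024; Daliri et al., 2026). Adaptive-sensing bounds allow arbitrary linear scores (Arias-Castro et al., 2013; Davenport and Arias-Castro, 2012). Applied here, they show that the squared separation must be at least of order $m/(DL)$, which misses a factor of order $\log D$. Appendix A gives details.

A sharp answer faces two difficulties. The converse must exploit the fact that a hop reads $D$ real scores but selects the next scores through only $D+1$ possible decisions. The construction must use a single potential per client, never descend, and start from a random entry. Our contributions, stated for equidistant Gaussian clients, are as follows.

- We show that the density-ratio potentials reach the source with probability at most $(3D+1)/m$, for every separation and budget.
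- We prove a finite-$m$ converse for all graphs and all rules that read $D$ affine scores per hop, selected by the route so far.
- We match the converse, including its constant, with the original referral rule on a designed graph, when $D\ge\log m$, $\sigma^2\gg\log m$ and $L\gg\log m/\log D$.
- For every connected graph with unlimited budget, we determine up to constants the separation needed for failure probability $\delta\le m^{-3}$ and the tolerance to encoder disagreement.

## 2 Problem setting, distributional model, and objective

**Problem setting.** The clients $V=[m]$, $m\ge2$, form a connected undirected graph $G=(V,E)$ with maximum degree at most $D$. Client $i$ holds a potential $h_i(z)=b_i+\vartheta_i^\top z$ on representations $z\in\mathbb R^d$.

*Greedy referral* is Algorithm 1 of Ma et al. (2026). The current client $i$ computes $h_j(z)-h_i(z)$ for its unvisited neighbors $j$. If the largest score exceeds a threshold $\eta\ge0$, the query moves to that neighbor, with ties broken by a fixed rule. Otherwise it stops. At most $L$ moves are allowed. All our constructions use $\eta=0$.

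Our main converse covers a larger class. An *affine-score rule* runs for at most $L$ rounds. In each round it evaluates at most $D$ affine functions of $z$, selected according to the route so far. It then stops or moves to a neighbor, using all values obtained so far in any measurable way.

**Distributional model.** Client $p$ has representation distribution $P_p=N(\mu_p,I_d)$, and clients have equal priors. The density-ratio model of Wang et al. (2026) and Ma et al. (2026) then holds exactly. We translate so that $\sum_p\mu_p=0$ and write $P_0=N(0,I_d)$. Let $\sigma_-\le\sigma_+$ be the best constants in
$$\sigma_-\|y\|\le\Big\|\sum_py_p\mu_p\Big\|\le\sigma_+\|y\|\qquad\text{whenever }\sum_py_p=0 .$$
Clients are *equidistant with separation $\sigma>0$* if $\|\mu_p-\mu_q\|=\sqrt2\,\sigma$ for all $p\ne q$. In that case $\sigma_-=\sigma_+=\sigma$.

Since the means sum to zero, the matrix with columns $\mu_p$ has operator norm $\sigma_+$. Hence, for every $y\in\mathbb R^m$ and every orthogonal projection $\Pi$,
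$$\Big\|\sum_py_p\Pi\mu_p\Big\|\le\sigma_+\|y\|,\qquad\sum_p\|\Pi\mu_p\|^2\le\sigma_+^2\operatorname{rank}\Pi. \tag{1}$$

If $\sigma_->0$, let $\beta(z)\in\mathbb R^m$ be the barycentric coordinates of the projection of $z$ onto the affine hull of the means. This map is affine and $1/\sigma_-$-Lipschitz. For $S\subseteq V$, the *membership score* $\beta_S=\sum_{q\in S}\beta_q$ therefore satisfies
$$\beta_S(\mu_p)=\mathbf 1\{p\in S\},\qquad\|\nabla\beta_S\|\le\sqrt{|S|}/\sigma_-. \tag{2}$$

**Objective.** Draw a source $p$ and an entry $s$ independently and uniformly from $V$, and draw $z\sim P_p$. The *accuracy* $\operatorname{Acc}$ is the probability that the route ends at $p$. Excluding $s=p$ changes it by at most $1/m$.

For equidistant clients, a centralized router has accuracy tending to one once $\sigma^2\ge(2+\epsilon)\log m$. In that range, reaching the source and reaching the best-matched client are asymptotically the same goal.

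## 3 Routing Potentials Beyond Density Ratios

Both constructions assume $\sigma_->0$ and leave greedy referral unchanged.

### 3.1 A screening network

The first construction screens about $D$ groups of clients per hop. The groups are made as large as the noise allows, so false alarms can occur. The network recovers from them without decreasing the potential.

Suppose $\sigma_-\ge\sigma$, fix $\epsilon\in(0,1/2)$, and set
$$k=D-3,\quad r=\Big\lceil\frac{32\log m}{\log D}\Big\rceil,\quad n=\Big\lfloor\frac{(1-\epsilon)^3\sigma^2}{2r\log D}\Big\rfloor,\quad J=\Big\lfloor(1-\epsilon)\min\Big\{L,\frac m{krn}\Big\}\Big\rfloor. \tag{3}$$
Assign the following roles to distinct clients in any way.

- *Hubs* $H_1,\dots,H_{J+2}$ form a path.
- Stage $j\le J$ has $k$ *gates* adjacent to $H_j$. It also has a *relay* $R_j$ adjacent to these gates and to $H_{j+2}$.
- Each gate is adjacent to $r$ *ports* of its own. Each port is adjacent to the root of its own *block*, a $k$-ary tree of minimum height on $n$ clients.
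- The remaining clients form the *funnel*, a $k$-ary tree of minimum height whose root is adjacent to $H_1$. Each block root is also adjacent to a distinct funnel vertex.

Give each port level $0$, each block root level $1$, its children level $2$, and so on. For a block vertex $x$, let $S_x$ be its subtree. For a port $x$, let $S_x$ be its block. For a gate $g$, let $S_g$ be the union of its $r$ blocks. The potentials are as follows.

| Role | Potential |
|---|---|
| Funnel vertex | minus its depth in the funnel |
| Hub $H_j$ | $j$ |
| Relay $R_j$ | $j+3/2$ |
| Gate $g$ of stage $j$ | $j+1+\{\beta_{S_g}(z)-(1-\epsilon)\}/(4r)$ |
| Port or block vertex $x$ | $8m\cdot4^{\operatorname{level}(x)}\{\beta_{S_x}(z)-1/2\}$ |

A typical query climbs the funnel and walks along the hubs until a gate outscores the next hub. The gate's ports then test smaller groups, which is much less noisy. If a port confirms, the query descends its block to the source. Otherwise the relay returns it to the hubs.

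### 3.2 Flow potentials on a given graph

For $v\in V$ and $X\subseteq V\setminus\{v\}$, let $U(v,X)$ be the set of clients $p$ such that every path from $v$ to $p$ meets $X$. This set contains $X$. Define the *rooted vertex congestion*
$$c(G)=\min_{v\in V}\ \max_{\varnothing\ne X\subseteq V\setminus\{v\}}\frac{|U(v,X)|}{|X|}.$$

Let $v$ attain the minimum. Appendix B.4 constructs a path $\pi_p$ from $v$ to each $p$, with at most $\lceil c(G)\rceil$ paths through any $x\ne v$. It also gives a numbering $\operatorname{pos}$ of the clients that increases along every path. For a large $\lambda$, the *flow potentials* are
$$h_x(z)=\lambda^{\operatorname{pos}(x)}\{\beta_{S_x}(z)-1/2\},\qquad S_x=\{p:x\in\pi_p\}. \tag{4}$$

## 4 Theoretical Results

We bound the accuracy of density ratios, determine the optimum over affine potentials, and then treat a prescribed graph. Proofs are in Appendix B.

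### 4.1 How accurate are the density-ratio potentials?

**Proposition 1.** *For equidistant clients, greedy referral with the true density-ratio potentials satisfies $\operatorname{Acc}\le(3D+1)/m$. This holds for every graph of maximum degree at most $D$ and all $\sigma$, $L$ and $\eta\ge0$.*

These potentials are the population target of EdgeDRM. In this model, an unlimited budget therefore improves on one hop by at most a constant factor when the clients are well separated.

### 4.2 How accurate can any affine potentials be?

**Theorem 1 (Converse).** *Let the means be arbitrary, let $G$ have maximum degree at most $D$, and put $A=\sigma_+^2DL/m$. For every affine-score rule and all $t,u>0$,*
$$\operatorname{Acc}\le\frac1m+\frac At+e^{-u^2/2}+\left(\frac{2A\log(D+1)}{D}\,e^{t/2+u\sqrt t}\right)^{1/2}. \tag{5}$$
*In particular, as $m\to\infty$:*

*(a) if $A\to0$, then $\operatorname{Acc}\to0$;*

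*(b) if $D\to\infty$ and $A/(2\log D)\to\alpha<\infty$, then $\limsup\operatorname{Acc}\le\alpha$.*

The scores read along a route capture squared signal at most $A$ per source, on average. Informally, the theorem says that a source must receive about $2\log D$ of it to influence the route. This remains true even if the rule combines weak evidence from all previous hops.

**Theorem 2 (Exact accuracy).** *Consider equidistant clients. Let $m\to\infty$ with*
$$\log m\le D\le m,\qquad\frac{\sigma^2}{\log m}\to\infty,\qquad\frac{L\log D}{\log m}\to\infty,\qquad\frac{\sigma^2DL}{2m\log D}\to\alpha\in[0,\infty).$$
*Then the supremum of $\operatorname{Acc}$ for greedy referral, over affine potentials and connected graphs of maximum degree at most $D$, converges to $\min\{\alpha,1\}$. The supremum over all affine-score rules on these graphs has the same limit.*

Thus, in this regime, the threshold for matching the centralized router is
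$$\sigma^2\sim\frac{2m\log D}{DL}.$$
Below the threshold, the optimal accuracy is linear in $\sigma^2$. The second and third conditions ask only that separation and budget exceed the orders needed to identify the source centrally and to cross the graph.

For example, take $D\sim\sqrt m$, $L\sim\log m$ and $\sigma^2=\sqrt m$. Density ratios have accuracy $O(m^{-1/2})$ on every such graph, whereas the optimal accuracy tends to one. If $\sigma^2$ is halved, no affine-score rule exceeds accuracy $1/2+o(1)$.

### 4.3 How reliable can referral be on a given graph?

Now fix $G$ and let the budget be unlimited. We measure reliability in two ways.

**Worst-case failure.** Let $\delta^\star(G)$ be the infimum, over affine potentials and $\eta\ge0$, of the largest failure probability of greedy referral over sources and entries.

**Encoder tolerance.** In EdgeDRM, each client scores the query using its own representation $z_i$. Say that potentials *tolerate radius $\rho$* if, for every source $p$ and every entry, the route ends at $p$ whenever $\|z_i-\mu_p\|\le\rho$ for all $i$. Let $\tau(G)$ be the supremum of the tolerated radii over affine potentials and $\eta\ge0$.

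**Theorem 3 (Every graph).** *Let $G$ be connected, let $c=c(G)$, and suppose $\sigma_->0$. Then*
$$m^{-2}e^{-\sigma_+^2/c}\le\delta^\star(G)\le m\,e^{-\sigma_-^2/(8\lceil c\rceil)},\qquad\frac{\sigma_-}{2\sqrt{\lceil c\rceil}}\le\tau(G)\le\frac{\sigma_+}{\sqrt c}. \tag{6}$$
*For equidistant clients and $0<\delta\le m^{-3}$, the bound $\delta^\star(G)\le\delta$ therefore requires $\sigma^2\ge\frac13c\log(1/\delta)$, and it holds if $\sigma^2\ge22c\log(1/\delta)$.*

So spurious stopping points can be removed on any connected graph, and $c(G)$ is the price in squared separation. Taking $X$ to be the neighborhood of $v$ gives $c(G)\ge(m-1)/D$. For the graph families used by Ma et al. (2026), the values are as follows.

| Graph | Path | Cycle | 4-regular and 4-connected | Complete |
|---|---|---|---|---|
| $c(G)$ | $\lfloor m/2\rfloor$ | $(m-1)/2$ | $(m-1)/4$ | $1$ |

**Short routes.** On bounded-degree graphs, the same orders are attained along shortest paths. Take $h_x=-\sum_q\operatorname{dist}_G(x,q)\beta_q$. Each edge score has gradient norm at most $\sqrt m/\sigma_-$. At $\mu_p$ it equals $1$ for a step toward $p$, and it is at most $0$ for other steps and $-1$ for steps out of $p$.

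Score errors below $1/2$ therefore produce a shortest route to $p$. Every radius below $\sigma_-/(2\sqrt m)$ is tolerated, and the failure probability is at most $|E|e^{-\sigma_-^2/(8m)}$. Suppose now that clients are equidistant, $D=O(1)$ and $L=\operatorname{diam}(G)=O(\log m)$. With Theorem 1(a), the value of $\sigma^2$ needed for accuracy $1/2$ lies between $\Omega(m/\log m)$ and $O(m\log m)$.

**The cost of one potential per client.** On a cycle, suppose edges may carry separate scores. Give the move $i\to i+1$ the score $1/2-\beta_{\{i\}}$, and give the reverse move its negative. Within any radius below $\sigma_-/2$, a forward score is positive exactly when $i\ne p$, and a backward score is positive only for a move into $p$. Every route then ends at $p$ within $m-1$ moves.

Differences of potentials tolerate radius at most $\sigma_+\sqrt{2/(m-1)}$. For equidistant clients on a cycle, requiring one potential per client thus costs a factor of order $\sqrt m$ in tolerance.

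## 5 Conclusion and Limitations

For equidistant Gaussian clients, greedy referral can do far better than its density-ratio potentials allow. In the regime of Theorem 2, with the graph chosen freely, it is asymptotically optimal among all affine-score rules. On a prescribed graph with unlimited budget, its high-reliability performance is governed by $c(G)$.

Our objective is reaching the source, which is distinct from label accuracy. The converses concern affine scores only. The constructions need affinely independent means, hence $d\ge m-1$. They use all the means during setup, and we do not show how to learn them from edge-local losses. The flow potentials also have exponentially different scales. The exact accuracy for bounded degree, or for an arbitrary prescribed graph, remains open.

## Appendix A. Related Work

**Federated routing.** FedDRM routes by density ratios at a server (Wang et al., 2026). The referral rule, the use of one potential per client, and the question of encoder disagreement come from Ma et al. (2026). Their referral bounds are conditional on ascent assumptions and have no accompanying converse.

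**Navigable graphs and greedy embeddings.** For queries equal to data points, Diwan et al. (2024) show that average degree about $\sqrt m$ suffices for greedy search and is nearly necessary. They also show that maximum degree can be forced to be linear. Daliri et al. (2026) give further lower bounds for greedy search, and Conroy et al. (2026) obtain out-degree two with a modified search rule. These results use true distances. Replacing distances by artificial coordinates is the idea behind greedy embeddings (Papadimitriou and Ratajczak, 2005; Kleinberg, 2007) and learned routing (Baranchuk et al., 2019). Theorem 3 quantifies how much noise an affine replacement can withstand.

**Adaptive sensing.** For equidistant clients, finding the source amounts to locating a one-sparse signal from $DL$ adaptive linear measurements. After orthonormalizing them, the bounds of Arias-Castro et al. (2013) and Davenport and Arias-Castro (2012) give the order $m/(DL)$. Price and Woodruff (2013) treat $\sigma^2\asymp m$ and limited rounds of adaptivity. Extra logarithmic factors are known for nonadaptive designs (Candès and Davenport, 2013). Theorem 1 obtains the factor $2\log D$ for any number of rounds when the measurements are selected by the route.

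**Techniques.** Truncated likelihood ratios are standard in sparse detection (Ingster, 1997). Transport inequalities have been used for information-theoretic converses, for example by Polyanskiy and Wu (2016). Bounding the lower tail of a sum of exponentials through convexity and concentration is familiar from Talagrand's work on spin glasses. Screening groups and then retesting goes back to Dorfman (1943). Proposition 1 adapts to arbitrary graphs the record argument by which Orr (2003) showed that greedy walks on independent landscapes are short.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Fix the entry. Up to a common shift and a positive factor, the true potentials at a query from $p$ are distributed as $X_i+\sigma\mathbf 1\{i=p\}$, with $X_i$ independent standard normals.

Call a client *seen* if it is the entry or a neighbor of a client at which scores were computed. The runs with and without the term $\sigma\mathbf 1\{i=p\}$ agree until $p$ is seen, and the run without it does not depend on $p$. Hence $m\operatorname{Acc}$ is at most the expected number of clients seen in that run. A positive threshold only truncates the run, so take $\eta=0$.

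Suppose that $xD$ clients have been seen and the current client is about to compute scores. We claim that, given the relative order of the clients seen, the expected number seen from now on is at most $D\{1+2/(1+x)\}$. We use induction on the remaining budget, the case of zero budget being trivial.

The current client is the best one seen so far. Suppose it has $yD$ unseen neighbors, so $y\le1$. By exchangeability, the run continues with probability $y/(x+y)\le1/(1+x)$. The claim follows from
$$y+\frac y{x+y}\Big(1+\frac2{1+x+y}\Big)\le y+\frac1{1+x}\Big(2+\frac{1-y}{1+y}\Big)\le1+\frac2{1+x}.$$
Including the entry, at most $1+3D$ clients are seen in expectation. ∎

### B.2 Proof of Theorem 1

We use the inequality of Talagrand (1996): for every probability measure $\nu$ on $\mathbb R^d$, there is a coupling of $\zeta\sim\nu$ and $\xi\sim P_0$ with
$$\mathbb E\|\zeta-\xi\|^2\le2\operatorname{KL}(\nu\,\|\,P_0).$$
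Fix the entry and put $M=e^{t/2+u\sqrt t}$.

**Step 1: Each route depends on few directions.** There are at most $(D+1)^L$ routes. For a route $\pi$, let $K_\pi$ be the set of $z$ that produce it. These sets partition $\mathbb R^d$.

Let $\Pi_\pi$ project onto the span of the gradients of the scores evaluated along $\pi$. Its rank is at most $DL$, and membership in $K_\pi$ depends only on $\Pi_\pi z$. Fix a route with $P_0(K_\pi)>0$, and define
$$\theta_p=\Pi_\pi\mu_p,\qquad\ell_p(z)=\exp\{\theta_p^\top z-\|\theta_p\|^2/2\}.$$
Then
$$P_p(K_\pi)=\int_{K_\pi}\ell_p\,dP_0=P_0(K_\pi)\,\mathbb E\,\ell_p(\zeta),\qquad\zeta\sim P_0(\,\cdot\mid K_\pi). \tag{7}$$

Let $B$ be the set of clients $p$, other than the endpoint of $\pi$, with $\|\theta_p\|^2\le t$. By (1), $\sum_p\|\theta_p\|^2\le Am$. Therefore
$$|B|/m\ge1-1/m-A/t. \tag{8}$$

**Step 2: Truncation.** Couple $\zeta$ with $\xi\sim P_0$ so that $\mathbb E\|\zeta-\xi\|^2\le2\log\{1/P_0(K_\pi)\}$. For $p\in B$, set
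$$Y_p=\ell_p(\xi)\,\mathbf 1\{\ell_p(\xi)\le M\}.$$
Under the measure $\ell_p\,dP_0$, the variable $\log\ell_p$ is normal with mean $\|\theta_p\|^2/2\le t/2$ and variance $\|\theta_p\|^2\le t$. Hence
$$\mathbb EY_p\ge1-e^{-u^2/2},\qquad\mathbb EY_p^2\le M\,\mathbb E\,\ell_p(\xi)=M.$$
By (1), the vector $W=m^{-1}\sum_{p\in B}Y_p\theta_p$ satisfies
$$\mathbb E\|W\|^2\le\frac{\sigma_+^2}{m^2}\sum_{p\in B}\mathbb EY_p^2\le\frac{\sigma_+^2M}m.$$

**Step 3: Weak sources cannot avoid the route.** Since $0\le Y_p\le\ell_p(\xi)$ and $e^a\ge1+a$,
$$\ell_p(\zeta)=\ell_p(\xi)e^{\theta_p^\top(\zeta-\xi)}\ge Y_p\{1+\theta_p^\top(\zeta-\xi)\}.$$
Sum over $B$, divide by $m$, and take expectations. Applying Cauchy–Schwarz to $\mathbb E\,W^\top(\zeta-\xi)$ gives
$$\frac1m\sum_{p\in B}\mathbb E\,\ell_p(\zeta)\ge\frac{|B|}m-e^{-u^2/2}-\left(\frac{2\sigma_+^2M}m\log\frac1{P_0(K_\pi)}\right)^{1/2}. \tag{9}$$

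**Step 4: Summing over routes.** Route $\pi$ is a failure for every source in $B$. Multiply (9) by $P_0(K_\pi)$, sum over routes, and use (7) and (8). By Jensen's inequality and the bound on the number of routes,
$$\sum_\pi P_0(K_\pi)\Big(\log\frac1{P_0(K_\pi)}\Big)^{1/2}\le\Big(\sum_\pi P_0(K_\pi)\log\frac1{P_0(K_\pi)}\Big)^{1/2}\le\{L\log(D+1)\}^{1/2}.$$
The failure probability from this entry is therefore at least
$$1-\frac1m-\frac At-e^{-u^2/2}-\left(\frac{2\sigma_+^2ML\log(D+1)}m\right)^{1/2}.$$
Since $\sigma_+^2L/m=A/D$, averaging over entries proves (5).

**Step 5: Limits.** For (a), take $t=1$, use $\log(D+1)\le D$, and let $u\to\infty$ after $m\to\infty$.

For (b), take $t=2(1-\epsilon)\log D$ and $u=(\log D)^{1/4}$. The square of the last term in (5) is
$$O(\log^2D)\,D^{-\epsilon}\exp\{O(\log^{3/4}D)\}\to0.$$
Thus $\limsup\operatorname{Acc}\le\alpha/(1-\epsilon)$ for every $\epsilon\in(0,1)$. ∎

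### B.3 Proof of Theorem 2

Theorem 1(b) gives the upper bound and settles $\alpha=0$. For $\alpha>0$, we analyze the screening network. This part uses only $\sigma_-\ge\sigma$.

**Step 1: The network exists.** Since $D\le m$, we have $32\log m\le r\log D\le33\log m$. Together with the hypotheses and (3), this gives
$$n\to\infty,\qquad\frac{\sigma^2}n\ge64\log m,\qquad r=o(D),\qquad\frac m{krn}\sim\frac L{(1-\epsilon)^3\alpha}.$$
Also $L\to\infty$, so $J\to\infty$. The fraction of clients in blocks satisfies
$$\frac{Jkrn}m\to(1-\epsilon)\min\{(1-\epsilon)^3\alpha,\,1\}. \tag{10}$$

Hubs, relays, gates and ports number $O(Jkr)=O(m/n)=o(m)$. The funnel therefore has at least $\epsilon m-o(m)$ vertices, enough for the $Jkr$ block roots.

Hubs have degree at most $k+3=D$, gates have degree $r+2$, and all other degrees are at most $k+2$. So for large $m$ the network is connected and has maximum degree at most $D$. Every tree has height at most $\lceil\log m/\log k\rceil=o(L)$.

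**Step 2: Block tests are reliable.** Fix a source $p$ in a block of stage $j^\star$. Let $\mathcal E$ be the event that
$$|\beta_{S_x}(z)-\mathbf 1\{p\in S_x\}|\le1/4\quad\text{for all ports and block vertices }x.$$
By (2), $P_p(\mathcal E^c)\le2m\,e^{-\sigma^2/(32n)}\le2/m$.

On $\mathcal E$, a port or block vertex $x$ has positive potential exactly when $p\in S_x$. Moreover,
$$2m\cdot4^{\operatorname{level}(x)}\le|h_x(z)|\le6m\cdot4^{\operatorname{level}(x)},$$
so magnitudes increase strictly with the level.

A gate's membership score is the sum of those of its $r$ ports. On $\mathcal E$, a gate of stage $j$ thus has potential within $(1+r/4)/(4r)<1/2$ of $j+1$. In particular, ports and block vertices have larger magnitudes than all other clients.

**Step 3: Gate errors are rare.** Say that gate $g$ *fires* if $\beta_{S_g}(z)>1-\epsilon$, that is, if it outscores the next hub. Equality has probability zero. Call $g$ *right* if $p\in S_g$ and *wrong* otherwise. By (2) and (3),
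$$\operatorname{Var}\beta_{S_g}(z)\le\frac{rn}{\sigma^2}\le\frac{(1-\epsilon)^3}{2\log D}.$$
Hence the right gate fails to fire with probability at most $D^{-\epsilon^2}$. A wrong gate fires with probability at most $D^{-1/(1-\epsilon)}\le D^{-1-\epsilon}$.

A stage has a *false alarm* if one of its wrong gates fires, which has probability at most $D^{-\epsilon}$. The number $F$ of such stages satisfies $\mathbb EF\le LD^{-\epsilon}$. By Markov's inequality and a union bound, the following hold together with probability $1-o(1)$, uniformly in $p$:

- $\mathcal E$ occurs and the right gate fires;
- there is no false alarm at stage $j^\star$ or, if it exists, at stage $j^\star-1$;
- $F\le\epsilon L/2$.

**Step 4: The route.** Work on this event. Take an entry in the funnel or in a block that does not contain $p$. This excludes only $o(m)$ entries. Potentials increase along the route, so the no-revisit restriction has no effect.

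In a block without $p$, all potentials are negative, and the query climbs to the root. There the funnel neighbor outscores the port. The query then climbs the funnel to $H_1$, unless it meets the root of $p$'s block and enters that block directly.

At $H_j$ with $j<j^\star$, the query moves to $H_{j+1}$ if no gate fires. Otherwise it moves to a firing gate. All ports of that gate are negative, so the query continues to $R_j$ and then to $H_{j+2}$. This takes three moves to advance two hubs.

There is no false alarm at stage $j^\star-1$, so $H_{j^\star}$ is not skipped. At $H_{j^\star}$ only the right gate fires. The query moves to it, then to the unique positive port, and then to the root of $p$'s block.

The positive vertices of this block are $p$ and its ancestors, and their potentials increase toward $p$. The query descends to $p$ and stops. The number of moves is at most
$$J+F+3\lceil\log m/\log k\rceil+5\le(1-\epsilon/2)L+o(L)\le L$$
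for large $m$. So $\liminf\operatorname{Acc}$ is at least the limit in (10). Letting $\epsilon\downarrow0$ completes the proof. ∎

### B.4 Proof of Theorem 3

**Step 1: Every client has a weak cut.** Fix affine potentials and any $v\in V$. Choose a nonempty $X$ with $|U(v,X)|\ge c|X|$, and let
$$Q=\{z:h_x(z)\le h_v(z)\text{ for all }x\in X\}.$$
Membership in $Q$ depends only on $\Pi z$, where $\Pi$ projects onto the span of $\{\vartheta_x-\vartheta_v:x\in X\}$. Since $\operatorname{rank}\Pi\le|X|$, (1) gives a source $p\in U(v,X)$ with
$$\|\Pi\mu_p\|^2\le\sigma_+^2/c.$$
Suppose all clients use a common representation $z\in Q$. Potentials increase strictly along the route from $v$, so the route never enters $X$ and cannot reach $p$.

**Step 2: Impossibility bounds.** First choose $v$ to maximize $h_i(0)$. Then $0\in Q$, and so $\mu_p-\Pi\mu_p\in Q$. This point is within $\sigma_+/\sqrt c$ of $\mu_p$, which proves the upper bound on $\tau(G)$.

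Next choose a $v$ that maximizes $h_i(z)$ with $P_0$-probability at least $1/m$. Then $P_0(Q)\ge1/m$. Let $\ell$ be the density of $N(\Pi\mu_p,I_d)$ with respect to $P_0$. By Cauchy–Schwarz,
$$m^{-2}\le P_0(Q)^2\le\int_Q\ell\,dP_0\int\ell^{-1}dP_0=P_p(Q)\,e^{\|\Pi\mu_p\|^2}.$$
This proves the lower bound on $\delta^\star(G)$.

**Step 3: Acyclic paths with low congestion.** Let $v$ attain the minimum defining $c$, and put $C=\lceil c\rceil$. Form a flow network with source $v$. Split each $x\ne v$ into an arc of capacity $C$, and join the head of that arc to a common sink with capacity $1$. Give the edges of $G$ infinite capacity in both directions.

A finite cut that contains the vertex arcs of exactly the set $X$ must also contain the sink arc of every $p\notin U(v,X)\cup\{v\}$. Its capacity is therefore at least
$$C|X|+m-1-|U(v,X)|\ge m-1.$$
This includes $X=\varnothing$, because $G$ is connected. By the integral max-flow min-cut theorem (Ford and Fulkerson, 1962), some integral flow saturates every sink arc.

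Cancel directed cycles and decompose the flow into paths $\pi_p$ from $v$ to $p$. Set $\pi_v=(v)$. Each $x\ne v$ lies on at most $C$ paths. A topological order of the flow gives the numbering $\operatorname{pos}$.

**Step 4: The flow potentials have one local maximum.** Fix $a\in(0,1/2)$, and use (4) with $\lambda>(1+2a)/(1-2a)$. Note that $\beta_{S_v}=\beta_V\equiv1$. Call $z$ *good for $p$* if
$$|\beta_{S_x}(z)-\mathbf 1\{p\in S_x\}|\le a\quad\text{for all }x\ne v.$$
For such $z$, the potential $h_x(z)$ is positive on $\pi_p$ and negative elsewhere. Its magnitude increases strictly with $\operatorname{pos}(x)$. So all good points induce the same strict ordering of the clients, and $p$ is highest.

A client on $\pi_p$ other than $p$ has a higher neighbor, namely its successor on $\pi_p$. A client $x$ off $\pi_p$ also has one, namely its predecessor on $\pi_x$, whose potential has smaller magnitude. Hence greedy referral ends at $p$ from every entry, even if different clients use different good points.

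By (2), every point within $a\sigma_-/\sqrt C$ of $\mu_p$ is good for $p$. For a standard normal $Z$ we have $\Pr(|Z|>w)\le e^{-w^2/2}$ for $w\ge0$. So a draw from $P_p$ fails to be good with probability at most $m\exp\{-a^2\sigma_-^2/(2C)\}$. Letting $a\uparrow1/2$ proves the remaining bounds in (6).

Finally, suppose $\delta\le m^{-3}$. Then $\log\{1/(m^2\delta)\}\ge\frac13\log(1/\delta)$ and $\log(m/\delta)\le\frac43\log(1/\delta)$. Since $c\ge1$, we have $C\le2c$, and the last assertion follows from (6). ∎
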